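\documentclass[pre,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\par\noindent\textit{Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\begin{document}

\title{Activity Separates Memories from All Spurious States\\ in a Weakly Asymmetric Hopfield Model at Low Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Parisi proposed that an asymmetric neural network can tell recall from confusion by whether it keeps moving. We prove this for the synchronous dynamics of the Hopfield model with $N$ neurons, $\alpha N$ patterns and a Gaussian antisymmetric part of strength $k$. We assume that $k$ is small, that $k^2\ln N$ is bounded away from zero, and that $\alpha\le c_0k^4$ for an absolute constant $c_0$; extensive loads are included. With high probability, the number of neurons that flip per step near a given memory settles at $N\exp[-(1+o(1))/k^2]$, up to rounding, where $o(1)$ vanishes with $k$. In \emph{every} state that is not close to a memory it is at least $N\exp[-(\frac14+o(1))/k^2]$, again up to rounding. The mixture of three patterns attains this bound, and in general the exponent of a mixture is the square of its stability margin. For $k^2=b/\ln N$ and at least three patterns there are two sharp thresholds: all spurious fixed points disappear at $b=1/4$, and the retrieval fixed points disappear at $b=1$. For $1/4<b<1/3$ the fixed points are in one-to-one correspondence with the stored patterns and their reverses.
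\end{abstract}
\maketitle

\section{Introduction}

The Hopfield model \cite{hopfield} stores random patterns as attractors of a network with symmetric Hebbian couplings. The same couplings create attractors that nobody stored: mixtures of a few patterns \cite{ags} and, at extensive load, exponentially many glassy states \cite{gardner}. Because the couplings are symmetric, every trajectory settles down. The fact that the network has stopped therefore says nothing about whether it has recalled anything.

Parisi \cite{parisi}, and Hertz, Grinstein and Solla \cite{hgs}, suggested that asymmetry cures this defect. Retrieval states should remain essentially static while spurious states become time dependent, so that the network itself can distinguish the two. Several kinds of evidence support the idea. Dynamical mean-field calculations show that asymmetry harms glassy order much more than retrieval \cite{cs}, although in strongly diluted networks even the retrieval states are chaotic \cite{dgz}. The mean number of fixed points has been computed to exponential order and is reduced by asymmetry \cite{treves,gry,scd}. For the Hopfield model with a random antisymmetric part, simulations show that convergence to spurious fixed points slows down faster than convergence to memories \cite{cds,singh}. Singh \cite{singh} solved the first two steps of its synchronous dynamics. He found that the symmetry of the added couplings has no effect on the first step, and he stressed that the early steps are an unreliable guide to long times. Mean-field Monte Carlo methods reach longer times in a one-pattern version \cite{sd}.

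The rigorous theory of symmetric networks establishes the stability and attractivity of the memories \cite{mceliece,newman,kp}, and the stability of many mixtures \cite{gayrard}. We know of no proof of Parisi's proposal. It concerns all times and all spurious states, whereas the generating functional follows a typical initial state for a fixed number of steps. A count of fixed points does not settle it either: as we shall see, at extensive load there may be none, even near the memories.

In this paper we prove the proposal for the model of Refs.~\cite{scd,cds,singh}, for small asymmetry $k$ with $k^2\ln N$ bounded away from zero, and for load $\alpha\le c_0k^4$. The observable is the \emph{activity} $u$, the number of neurons that flip in one step. Near a pattern or a mixture whose smallest Hebbian field has size $\Delta$, we show that at all late times, and up to rounding,
\begin{equation}
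u=N\exp\left[-\frac{\Delta^2+o(1)}{k^2}\right].
\label{law}
\end{equation}
A memory has $\Delta=1$ and a mixture of three patterns has $\Delta=1/2$. Our main result is that no spurious state is quieter than this mixture, to leading exponential order. The bound holds simultaneously for all configurations not close to a memory, with no assumption on their form or on how the network reached them. One measurement of the activity can therefore certify retrieval. When $k^2$ is of order $1/\ln N$, the right side of Eq.~(\ref{law}) passes through one, and we obtain sharp thresholds for the existence of spurious and retrieval fixed points.

The lower bound comes from a comparison with a Hopfield network in an independent random field. Antisymmetry makes each state less likely to be stable than it is in the random field. We then show that the random-field network has too few stable states to make up for this loss. The decoupling by one Gaussian variable used in the comparison is familiar from the counting of metastable states \cite{te,gry}. The upper bound combines a contraction argument of the kind used by Koml\'os and Paturi \cite{kp} with a rigorous form of the cavity idea \cite{mpv}.

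Section~\ref{method} defines the model and develops the comparison. The theorems are in Section~\ref{results}, and Section~\ref{summary} discusses their scope. Appendices~\ref{appA}--\ref{appC} contain the remaining proofs.

\section{Random-Field Comparison Method}
\label{method}

Let $\Xi=(\xi_i^\mu)$ be an $N\times p$ matrix of independent uniform signs, with columns $\xi^\mu$ and rows $\xi_i$, and let $\alpha=p/N$. The \emph{memories} are the $2p$ states $\pm\xi^\mu$. The synaptic matrix is
\begin{equation}
J=S+kA,\qquad S=\frac1N\,\Xi\,\Xi^\T-\alpha I .
\end{equation}
Here $A=-A^\T$ is independent of $\Xi$, and the $A_{ij}$, $i<j$, are independent centered Gaussians of variance $1/N$. The diagonal of $J$ is zero. States $\sigma\in\{\pm1\}^N$ evolve by
\begin{equation}
\sigma^{t+1}=f(\sigma^t),\qquad f(\sigma)=\sgn(J\sigma).
\end{equation}
Almost surely no local field vanishes. We write $d$ for the Hamming distance, $|\cdot|$ for the Euclidean norm of a vector, and $m(\sigma)=\Xi^\T\sigma/N$ for the vector of overlaps. The set of unstable sites and the activity are
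\begin{equation}
U(\sigma)=\{i:\sigma_i(J\sigma)_i<0\},\qquad u(\sigma)=|U(\sigma)|=d(f(\sigma),\sigma).
\end{equation}

Fix $\epsilon\in(0,1)$. The parameters $k$ and $p\ge1$ may depend on $N$, subject throughout to
\begin{equation}
k\le k_0,\qquad k^2\ln N\ge\epsilon,\qquad \alpha\le c_0k^4 .
\label{H}
\end{equation}
The constant $c_0\in(0,1)$ is absolute. The constant $k_0>0$ depends on $\epsilon$, and on the mixture when one is under discussion. All inequalities are asserted for $k_0$ small enough and $N$ large enough. The letters $C,c$ denote positive absolute constants. An event holds \emph{with high probability} if its probability tends to one as $N\to\infty$.

We need three properties of the patterns. Put
\begin{equation}
g(x)=\max\{-1,\min\{1,2x/k\}\}.
\end{equation}
Let $\psi_a$ be the even function that equals $1$ on $[0,a]$, vanishes beyond $a+k/4$, and is linear in between. Let $\zeta$ be uniform on $\{\pm1\}^p$. With probability $1-O(N^{-2})$ the following hold (see Appendix~\ref{appA}).
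\begin{itemize}
\item[(P1)] $\|\Xi\|\le2\sqrt N$, and $|\xi^\mu\cdot\xi^\nu|\le kN$ for $\mu\ne\nu$. In particular $|m(\sigma)|\le2$ and $\|S\|\le4$.
\item[(P2)] For $0<\delta\le1$ and every set $W$ of at most $\delta N$ sites,
\begin{equation}
\|S_{W\times W}\|\le\theta(\delta):=C\left[\sqrt{\alpha\delta\ln(e/\delta)}+\delta\ln(e/\delta)\right].
\end{equation}
\item[(P3)] For all $m\in\mathbb R^p$ with $|m|\le2$, and for $a\in\{3k/4,\ \frac12+k,\ 1+k\}$,
\begin{equation}
\Big|\frac1N\sum_i\xi_i\,g(\xi_i\cdot m)-\E[\zeta g(\zeta\cdot m)]\Big|\le k^{1.9},\qquad
\Big|\frac1N\sum_i\psi_a(\xi_i\cdot m)-\E\psi_a(\zeta\cdot m)\Big|\le k^{1.9}.
\end{equation}
\end{itemize}
In the three lemmas below, $\Xi$ is fixed and has these properties.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $r=\varphi/\Phi=(\ln\Phi)'$. The function $r$ is decreasing, and $\varphi(x)\le r(x)\le1+|x|$. For a state $\sigma$ and a set of sites $U$, define
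\begin{equation}
\gamma_i(\sigma)=\frac{\sigma_i(S\sigma)_i}{k},\qquad
Q(\sigma,U)=\prod_{i\notin U}\Phi(\gamma_i),\qquad
\bar r(\sigma,U)=\frac1N\sum_{i\notin U}r(\gamma_i).
\end{equation}
Suppose that $A\sigma$ were replaced by a fixed vector $z$ of independent standard Gaussians. Then $Q$ would be the probability that all sites outside $U$ are stable, and $\bar r$ would be the conditional density of sites on the verge of flipping. The first lemma shows that antisymmetry penalizes this density.

\begin{lemma}\label{compare}
If $\bar r(\sigma,U)\ge\rho>0$, then
\begin{equation}
\Prob_A\big(U(\sigma)\subseteq U\big)\le10\,e^{-N\rho^2/4}\,Q(\sigma,U).
\end{equation}
\end{lemma}
\begin{proof}
The variables $X_i=\sigma_i(A\sigma)_i$ are Gaussian with covariance $\delta_{ij}-1/N$. The negative sign comes from $A_{ji}=-A_{ij}$. If $Y$ is an independent centered Gaussian of variance $1/N$, the variables $X_i+Y$ are therefore independent and standard. Site $i$ is stable when $\gamma_i+X_i\ge0$. Hence for $x\ge0$,
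\begin{equation}
\Prob_A\big(U(\sigma)\subseteq U\big)\,\Prob(Y\ge x)\le\prod_{i\notin U}\Phi(\gamma_i-x)\le Q(\sigma,U)\,e^{-xN\rho},
\end{equation}
where the last step uses the concavity of $\ln\Phi$. Use $\Prob(Y\ge x)\ge e^{-Nx^2}/10$ and take $x=\rho/2$.
\end{proof}

The penalty is weak when $\bar r$ is small, so we must understand such states. Put $\rho_0=k^{1.9}$. Call $\sigma$ \emph{gapped} if $\sigma_i\,\xi_i\cdot m(\sigma)\ge k$ at all but at most $8\rho_0N$ sites. A site violating this inequality has $\gamma_i<1$, and $r(1)>2/7$. Consequently
\begin{equation}
\bar r(\sigma,U)\le2\rho_0\ \text{ and }\ |U|\le\rho_0N\quad\Longrightarrow\quad\sigma\text{ is gapped}.
\label{gapped}
\end{equation}

\begin{lemma}\label{structure}
(i) The gapped states can be divided into at most $\exp(C\epsilon^{-1}\ln^2N)$ clusters of diameter at most $k^{3/2}N$.

(ii) A gapped state has an overlap $|m_\mu|>k/8$, and it has at least $kN/30$ sites with $\sigma_i(S\sigma)_i\le1+2k$.

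(iii) A gapped state at distance more than $k^{3/2}N$ from every memory has at least $kN/30$ sites with $\sigma_i(S\sigma)_i\le\frac12+2k$.
\end{lemma}

The next lemma bounds the mean number of stable states in the random field. It involves a parameter $\rho_*$ such that
\begin{equation}
e^{-1/k^2}\le\rho_*\le k^2,\qquad N\rho_*^2\ge\ln^3N .
\label{rhostar}
\end{equation}

\begin{lemma}\label{count}
Assume (\ref{rhostar}), and let $|U|\le k^3\rho_*^2N$. Then
\begin{equation}
\sum_\sigma Q(\sigma,U)\le e^{N\rho_0^2/10},
\qquad
\sum_{\sigma:\ \bar r(\sigma,U)\le2\rho}Q(\sigma,U)\le e^{N\rho^2/10}\quad\text{for }\rho_*\le\rho\le\rho_0 .
\end{equation}
\end{lemma}

These two lemmas are proved in Appendices~\ref{appA} and~\ref{appB}. Together with Lemma~\ref{compare} they give a statement about every state of the asymmetric network.

\begin{proposition}\label{master}
Each of the following holds with probability $1-O(N^{-2})$.

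(a) Given $\rho_*$ satisfying (\ref{rhostar}), every state with $u(\sigma)\le k^3\rho_*^2N$ is gapped and has $\bar r(\sigma,U(\sigma))<\rho_*$.

(b) Given $\Delta\in(0,1]$, every state with $u(\sigma)<\lfloor Ne^{-(\Delta^2+\epsilon)/k^2}\rfloor$ is gapped and has fewer than $kN/30$ sites with $\sigma_i(S\sigma)_i\le\Delta+\epsilon/8$.
\end{proposition}
\begin{proof}
(a) Put $u_*=k^3\rho_*^2N$. Since $\ln(eN/u_*)\le3/k^2$, there are at most $\exp(3kN\rho_*^2)$ sets $U$ of size at most $u_*$. Fix one. Cover the states with $\bar r(\sigma,U)\ge\rho_*$ by the class $\bar r\ge\rho_0$ and the classes $\rho\le\bar r<2\rho$, where $\rho=2^j\rho_*<\rho_0$. There are $O(\ln N)$ classes. By Lemmas~\ref{compare} and~\ref{count}, the probability that a given class contains a state with $U(\sigma)\subseteq U$ is at most
\begin{equation}
10\exp\left[-\left(\tfrac14-\tfrac1{10}\right)N\rho_*^2\right].
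\end{equation}
The sum over classes and sets is at most $e^{-N\rho_*^2/10}$. This proves the bound on $\bar r$, and (\ref{gapped}) shows that the state is gapped.

(b) We may assume $Ne^{-(\Delta^2+\epsilon)/k^2}\ge1$. Take $\rho_*=\exp[-(\Delta^2+\epsilon/2)/(2k^2)]$. Then $N\rho_*^2\ge N^{\epsilon/4}$, so (\ref{rhostar}) holds. Also $k^3\rho_*^2\ge e^{-(\Delta^2+\epsilon)/k^2}$, so (a) applies to the states in question. If such a state had $kN/30$ sites with $\gamma_i\le(\Delta+\epsilon/8)/k$, then
\begin{equation}
\bar r(\sigma,U(\sigma))\ge\left(\frac k{30}-k^3\right)\varphi\left(\frac{\Delta+\epsilon/8}{k}\right)>\rho_*,
\end{equation}
because $(\Delta+\epsilon/8)^2\le\Delta^2+\epsilon/3$. This contradicts (a).
\end{proof}

\section{Results}
\label{results}

We begin with the lower bounds, which cover the whole configuration space.

\begin{theorem}\label{lower}
Assume (\ref{H}). With probability $1-O(N^{-2})$ the following hold for all $\sigma\in\{\pm1\}^N$.

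(a) $u(\sigma)\ge\lfloor Ne^{-(1+\epsilon)/k^2}\rfloor$.

(b) If $\sigma$ is at distance more than $k^{3/2}N$ from every memory, then $u(\sigma)\ge\lfloor Ne^{-(1/4+\epsilon)/k^2}\rfloor$.

(c) If all overlaps satisfy $|m_\mu(\sigma)|\le k/8$, then $u(\sigma)>k^7N$.
\end{theorem}
\begin{proof}
For (a), combine Proposition~\ref{master}(b) at $\Delta=1$ with Lemma~\ref{structure}(ii). For (b), combine it at $\Delta=1/2$ with Lemma~\ref{structure}(iii). For (c), combine Proposition~\ref{master}(a) at $\rho_*=k^2$ with Lemma~\ref{structure}(ii).
\end{proof}

The exponents $1$ and $1/4$ are attained by the dynamics. Fix $q\ge1$ and a vector $v\in\mathbb R^q$ such that, with $\zeta$ now uniform on $\{\pm1\}^q$,
\begin{equation}
v=\E[\zeta\sgn(\zeta\cdot v)],\qquad \Delta:=\min_\zeta|\zeta\cdot v|>0 .
\end{equation}
We call $\Delta$ the \emph{margin}. It satisfies $\Delta\le\E|\zeta\cdot v|=|v|^2\le1$. Given distinct indices $\mu_1,\dots,\mu_q\le p$, the associated \emph{mixture} is
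\begin{equation}
\sigma_i^*=\sgn(\zeta_i\cdot v),\qquad\zeta_i=(\xi_i^{\mu_1},\dots,\xi_i^{\mu_q}).
\end{equation}
The case $q=1$ gives the memories. Table~\ref{table} lists the first examples.

\begin{theorem}\label{activity}
Assume (\ref{H}), and fix $v$ and the indices $\mu_1,\dots,\mu_q$. There are $\delta_0>0$, depending only on $\Delta$, and $t_0=O(\ln(1/k))$ such that the following holds with probability $1-\pi_N$, where $\pi_N\to0$.

Every trajectory with $d(\sigma^0,\sigma^*)\le\delta_0N$ stays in this ball. For all $t\ge t_0$ it satisfies $d(\sigma^t,\sigma^*)\le k^2N$ and
\begin{equation}
\big\lfloor Ne^{-(\Delta^2+\epsilon)/k^2}\big\rfloor\le u(\sigma^t)\le Ne^{-(\Delta^2-\epsilon)/k^2}.
\label{twosided}
\end{equation}
If the upper bound is less than one, all these trajectories end at the same fixed point. Moreover,
\begin{equation}
\pi_N\le\sqrt N\,e^{-(\Delta^2-\epsilon)/(2k^2)}+O(N^{-2}),
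\label{pi}
\end{equation}
and $\pi_N=O(N^{-2})$ when $k^2\ln N\ge\Delta^2$. The implied constants depend only on $\epsilon$ and $v$.
\end{theorem}

The proof is in Appendix~\ref{appC}. The fraction of neurons that disagree with $\sigma^*$ after one step from $\sigma^*$ is roughly $e^{-\Delta^2/(2k^2)}$. The fraction that keeps flipping is the square of this, to leading exponential order.

\begin{table}[htb]
\caption{Consequences of Theorem~\ref{activity} under (\ref{H}). The last column refers to $k^2=b/\ln N$: with high probability a fixed point near the given state exists below the threshold and does not exist above it.}
\label{table}
\begin{center}
\begin{tabular}{|l|c|c|c|c|}\hline
State&$v$&Margin $\Delta$&Activity exponent $\Delta^2$&Threshold in $b$\\ \hline
Memory&$(1)$&$1$&$1$&$1$\\
Three-pattern mixture&$\frac12(1,1,1)$&$1/2$&$1/4$&$1/4$\\
Five-pattern mixture&$\frac38(1,1,1,1,1)$&$3/8$&$9/64$&$9/64$\\ \hline
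\end{tabular}
\end{center}
\end{table}

At extensive load, the two theorems classify all trajectories.

\begin{corollary}\label{parisi}
Fix $\epsilon<1/4$, $k\le k_0$ and $0<\alpha\le c_0k^4$, and store $\lfloor\alpha N\rfloor$ patterns. With high probability the network has no fixed point, and each of its $2^N$ trajectories behaves in one of two ways.

(R) It comes within distance $k^{3/2}N$ of a memory. From $t_0$ steps later it remains that close forever, with activity at most $Ne^{-(1-\epsilon)/k^2}$.

(C) It never comes that close to a memory, and its activity is at least $\lfloor Ne^{-(1/4+\epsilon)/k^2}\rfloor$ at every step.

In particular, a trajectory retrieves a memory, in the sense of (R), if and only if its activity ever falls below $Ne^{-1/(2k^2)}$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{activity} to each memory. Here $\pi_N=O(N^{-2})$, so a union bound covers them all. The rest is Theorem~\ref{lower}(a,b).
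\end{proof}

In a window of smaller $k$ the original form of the proposal holds: the network stops only if it has recalled a memory.

\begin{corollary}\label{window}
Fix $b>0$. Let $k^2=b/\ln N$ and $3\le p\le c_0b^2N/\ln^2N$. With high probability the following hold.

(i) If $b<1/4$, there is a spurious fixed point near the mixture of the first three patterns. It attracts a ball of radius proportional to $N$ about that mixture.

(ii) If $1/4<b<1$, every fixed point is within distance $o(N)$ of a memory. For all but $o(p)$ memories, every state within distance $\delta_0N$ of the memory converges to one and the same fixed point in $O(\ln\ln N)$ steps.

(iii) If $1/4<b<1/3$, there are no exceptions in (ii), and the network has exactly $2p$ fixed points.

(iv) If $b>1$, there is no fixed point.
\end{corollary}
\begin{proof}
We have $Ne^{-a/k^2}=N^{1-a/b}$. Choose $\epsilon$ small in terms of $b$. Part (i) is Theorem~\ref{activity} with $\Delta=1/2$, and (iv) is Theorem~\ref{lower}(a). The first assertion of (ii) is Theorem~\ref{lower}(b). The second follows from Theorem~\ref{activity} with $\Delta=1$ and Markov's inequality. For $b<1/3$, Eq.~(\ref{pi}) gives $\pi_N=o(1/N)$, so no memory is exceptional. The $2p$ fixed points are distinct by (P1), and by (ii) there are no others.
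\end{proof}

The antisymmetry of $A$ is essential. Suppose that $A$ is instead symmetric, with zero diagonal and the same law above the diagonal. This does not change the overlap after one step \cite{singh}. Yet under (\ref{H}), a spurious fixed point near any given three-pattern mixture then exists with high probability.

To see this, note that the trapping estimate (\ref{trap}) of Appendix~\ref{appC} uses only the norms of submatrices and the tails of the local fields, and it holds in the symmetric case as well. Thus $f$ maps the ball of radius $n=\lfloor\delta_0N\rfloor$ about the mixture into its interior. Maximize $\sigma^\T J\sigma$ over this ball. A state on the boundary has an unstable site at which it disagrees with the mixture, and flipping that site increases $\sigma^\T J\sigma$. The maximizer therefore lies in the interior, where it must be a fixed point.

\section{Summary and Discussion}
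\label{summary}

Under (\ref{H}) we have determined the long-time activity near a given memory or mixture, to leading exponential order, and bounded it from below in every other state. Memories are separated from all spurious states by a factor of four in the exponent. For $k^2=b/\ln N$ this leaves the window $1/4<b<1$, in which asymmetry removes every spurious fixed point while almost all of the $N/\ln^2N$ memories, up to a constant factor, are still retrieved at fixed points. Theorem~\ref{lower} concerns states rather than trajectories, so it applies to any order of updating.

The theorems also show what asymmetry does not achieve. The ball around a mixture remains a trap, so the network signals its error without correcting it. At fixed $k$ and extensive load in the range (\ref{H}), even the memories cease to have fixed points. One must then measure the size of the activity, not wait for it to vanish.

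Our constants are not explicit, and the results do not cover the values $\alpha=0.1$, $k=0.1$ and $0.2$ simulated in Ref.~\cite{singh}. We do not claim that the condition $\alpha\le c_0k^4$ is optimal. Its most important use is in Eq.~(\ref{Fbound}), where a worst-case bound on submatrices of $S$ costs a factor $1/k^2$. The largest load at which activity certifies retrieval remains open, as does the length of the cycles on which the trajectories eventually close.

\appendix

\section{Structure of the Gapped States}
\label{appA}

We use Hoeffding's inequality and two standard results \cite{vershynin}. The first is that $\|\Xi\|\le\sqrt N+C(\sqrt p+t)$ with probability at least $1-2e^{-t^2}$. The second is Bernstein's inequality: for at most $p$ independent centered variables $Z_\mu$ of subexponential norm at most $K$,
\begin{equation}
\Prob\Big(\Big|\sum_\mu Z_\mu\Big|\ge t\Big)\le2\exp\left[-c\min\left\{\frac{t^2}{pK^2},\frac tK\right\}\right].
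\label{bernstein}
\end{equation}

\subsection{Properties (P1)--(P3)}

Property (P1) follows from the norm bound and Hoeffding's inequality.

For (P2), let $w$ be a unit vector supported on $n$ sites. Then $w^\T Sw=N^{-1}\sum_\mu[(\xi^\mu\cdot w)^2-1]$. By (\ref{bernstein}), this exceeds $C(\sqrt{ps}+s)/N$ in absolute value with probability at most $2e^{-s}$. Take $s=10n\ln(eN/n)$. A union bound over $n$, over the $\binom Nn$ supports, and over a $1/4$-net of at most $9^n$ unit vectors on each support gives (P2).

For (P3), take a $k^4$-net of the ball $|m|\le2$ and a $1/2$-net of the unit vectors $w\in\mathbb R^p$. There are at most $\exp[Cp\ln(1/k)]$ pairs $(m,w)$. For each pair, the summands $(\xi_i\cdot w)g(\xi_i\cdot m)$ are independent over $i$ and sub-Gaussian with bounded norm, and so are the $\psi_a(\xi_i\cdot m)$. Their averages deviate from their means by $k^{1.9}/4$ with probability at most $2\exp(-cNk^{3.8})$. This beats the number of pairs, since $p\le k^4N$. By (P1) all the averages, and their means, are $C/k$-Lipschitz in $m$. This extends the bounds to the whole ball.

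\subsection{Proof of Lemma~\ref{structure}}

Let $\sigma$ be gapped, and write $m=m(\sigma)$. The vector $w$ with entries $w_i=\sigma_i-g(\xi_i\cdot m)$ has at most $8\rho_0N$ nonzero entries, each of size at most $2$. By (P2),
\begin{equation}
\frac{|\Xi^\T w|^2}{N^2}=\frac{w^\T Sw+\alpha|w|^2}{N}\le32\rho_0\,[\theta(8\rho_0)+\alpha]\le Ck^{3.8}\ln(1/k).
\end{equation}
Now (P3) gives
\begin{equation}
m=\E[\zeta g(\zeta\cdot m)]+\chi,\qquad|\chi|\le k^{1.8},\qquad
\Prob(|\zeta\cdot m|\le3k/4)\le9\rho_0 .
\label{selfcons}
\end{equation}
With $Y_\mu=\sum_{\nu\ne\mu}\zeta_\nu m_\nu$, the first equation reads
\begin{equation}
m_\mu-\chi_\mu=\tfrac12\,\E\big[g(Y_\mu+m_\mu)-g(Y_\mu-m_\mu)\big].
\label{component}
\end{equation}
The difference in brackets vanishes unless $|Y_\mu|\le|m_\mu|+k/2$.

Call $\mu$ \emph{condensed} if $|m_\mu|>k/8$. There are at most $256/k^2$ condensed indices. If $\mu$ is not condensed, then $|Y_\mu|\le|m_\mu|+k/2$ implies $|\zeta\cdot m|\le3k/4$. Since $g$ is $2/k$-Lipschitz, (\ref{selfcons}) and (\ref{component}) give
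\begin{equation}
|m_\mu-\chi_\mu|\le\frac{18\rho_0}{k}|m_\mu|\le\tfrac12|m_\mu| .
\end{equation}
Hence the noncondensed part of $m$ has norm at most $2|\chi|$.

Obtain $\hat m$ from $m$ by deleting that part and rounding the other coordinates to multiples of $k^3$. Then $|m-\hat m|\le3k^{1.8}$. By (P1), at most $36k^{1.6}N$ sites have $|\xi_i\cdot(m-\hat m)|\ge k$. Therefore
\begin{equation}
\sigma_i\,\xi_i\cdot\hat m>0\quad\text{at all but at most }\tfrac12k^{3/2}N\text{ sites}.
\label{agree}
\end{equation}
Group the gapped states according to $\hat m$. There are at most $(1+5p/k^3)^{256/k^2}$ possible vectors $\hat m$, and $k^{-2}\le\epsilon^{-1}\ln N$. This proves (i). Equation~(\ref{agree}) also shows that there is at least one condensed index. If there is exactly one, it shows that $\sigma$ is within $k^{3/2}N$ of a memory.

Let $\mu$ be condensed. By (\ref{component}),
\begin{equation}
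\Prob(|Y_\mu|\le|m_\mu|+k/2)\ge k/8-k^{1.8}.
\end{equation}
On this event, with conditional probability at least $1/2$, the terms $Y_\mu$ and $\zeta_\mu m_\mu$ have opposite signs. Thus
\begin{equation}
\Prob(|\zeta\cdot m|\le|m_\mu|+k/2)\ge k/20 .
\label{smallfield}
\end{equation}
Since $|m_\mu|\le1$, (P3) with $a=1+k$ gives at least $kN/30$ sites with $|\xi_i\cdot m|\le1+2k$. As $\sigma_i(S\sigma)_i\le|\xi_i\cdot m|$, this proves (ii).

In case (iii) there are two condensed indices $\mu\ne\nu$. By (P1),
\begin{equation}
|m_\mu|+|m_\nu|\le\max_\pm\frac1N\sum_i|\xi_i^\mu\pm\xi_i^\nu|=1+\frac{|\xi^\mu\cdot\xi^\nu|}N\le1+k .
\end{equation}
One of the two overlaps is therefore at most $(1+k)/2$ in absolute value. Apply (\ref{smallfield}) to it, and use (P3) with $a=\frac12+k$. This proves (iii).

\section{Counting Stable States in a Random Field}
\label{appB}

We prove Lemma~\ref{count}. The set $U$ is fixed throughout.

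\subsection{The sum over all states}

Take a $k^6$-net of the ball $|m|\le2$, with at most $\exp[Cp\ln(1/k)]$ points. Let $m'$ be a net point nearest to $m=m(\sigma)$, and put $\gamma_i'=\sigma_i\,\xi_i\cdot m'/k$. We have $\gamma_i\le\sigma_i\,\xi_i\cdot m/k$. Concavity of $\ln\Phi$, the bound $r(x)\le1+|x|$, the Cauchy--Schwarz inequality and (P1) give
\begin{equation}
\ln Q(\sigma,U)-\sum_{i\notin U}\ln\Phi(\gamma_i')\le\frac1k\sum_ir(\gamma_i')\,|\xi_i\cdot(m-m')|\le10Nk^4 .
\end{equation}
For fixed $m'$, the sum of $\prod_{i\notin U}\Phi(\gamma_i')$ over all $\sigma$ equals $2^{|U|}$. Therefore
\begin{equation}
\sum_\sigma Q(\sigma,U)\le2^{|U|}\exp[CNk^4\ln(1/k)]\le e^{N\rho_0^2/10}.
\end{equation}

\subsection{The sum over states of small density}

Let $\rho_*\le\rho\le\rho_0$. The states with $\bar r(\sigma,U)\le2\rho$ are gapped, by (\ref{gapped}). Let $\mathcal C$ be the set of those that lie in one cluster of Lemma~\ref{structure}(i).

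Let $z$ be a standard Gaussian vector. Call $\sigma$ \emph{$z$-stable} if
\begin{equation}
\lambda_i(\sigma):=\gamma_i(\sigma)+\sigma_iz_i\ge0\qquad\text{for all }i\notin U .
\end{equation}
Let $M$ be the number of $z$-stable states in $\mathcal C$, so that $\E M=\sum_{\sigma\in\mathcal C}Q(\sigma,U)$. Suppose that
\begin{equation}
\E[M\mid\sigma\text{ is $z$-stable}]\le B\qquad\text{for every }\sigma\in\mathcal C.
\label{planted}
\end{equation}
Then $(\E M)^2\le\E M^2\le B\,\E M$, so $\E M\le B$. It remains to find $B$.

Condition on the $z$-stability of $\sigma$. The $\lambda_i=\lambda_i(\sigma)$, $i\notin U$, are then independent, with densities $\varphi(\lambda-\gamma_i)/\Phi(\gamma_i)$ on $\lambda\ge0$. Let $\tau>0$. If $\gamma_i\le1/(2\tau)$, then
\begin{equation}
\E e^{-\lambda_i/\tau}=r(\gamma_i)\int_0^\infty e^{-(1/\tau-\gamma_i)\lambda-\lambda^2/2}\,d\lambda\le2\tau\,r(\gamma_i).
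\end{equation}
If $\gamma_i>1/(2\tau)$, then $\Phi(\gamma_i)\ge1/2$. Bounding $e^{-\lambda/\tau}$ by $e^{-\lambda/(2\tau)}$ and integrating over the whole line gives $\E e^{-\lambda_i/\tau}\le2e^{-1/(8\tau^2)}$. Thus
\begin{equation}
\frac1N\sum_{i\notin U}\E e^{-\lambda_i/\tau}\le F(\tau):=4\rho\tau+2e^{-1/(8\tau^2)} .
\end{equation}

Put $\delta_1=\rho^2/100$ and $\tau_\delta=3\theta(2\delta)/k$. We claim that
\begin{equation}
F(\tau_\delta)\le e^{-2}\delta\qquad\text{for }\delta_1\le\delta\le k^{3/2}.
\label{Fclaim}
\end{equation}
Write $L=\ln(e/\delta)$. The lower bound on $\rho_*$ gives $L\le3/k^2$, and hence
\begin{equation}
\frac{\rho\tau_\delta}{\delta}\le\frac{C\rho}{k}\left[\sqrt{\frac{\alpha L}{\delta}}+L\right]
\le\frac{C\sqrt\alpha}{k^2}+\frac{C\rho\ln(e/\delta_1)}{k}
\le C\sqrt{c_0}+Ck^{0.9}\ln(1/k).
\label{Fbound}
\end{equation}
Also $\tau_\delta^2L\le C(\alpha\delta L^2+\delta^2L^3)/k^2$, which tends to zero with $k$, uniformly for $\delta\le k^{3/2}$. Hence $e^{-1/(8\tau_\delta^2)}\le(\delta/e)^{10}$. These two estimates prove (\ref{Fclaim}) when $c_0$ is a small enough absolute constant.

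Now let $\sigma'\in\mathcal C$ also be $z$-stable. Let $W$ be the set of sites outside $U$ where it differs from $\sigma$, so $|W|\le k^{3/2}N$. For $i\in W$ the random field cancels:
\begin{equation}
\lambda_i(\sigma)+\lambda_i(\sigma')=\frac1k\,\sigma_i\big(S(\sigma-\sigma')\big)_i .
\end{equation}
Put $\delta=\max\{\delta_1,|W|/N\}$. Since $|U|\le\delta_1N$, the two states differ at no more than $2\delta N$ sites. Summing over $W$, and using (P2) and $\lambda_i(\sigma')\ge0$, gives
\begin{equation}
\sum_{i\in W}\lambda_i\le\frac{\theta(2\delta)}{k}\,\sqrt{\delta N}\cdot2\sqrt{2\delta N}\le\tau_\delta\,\delta N .
\label{necessary}
\end{equation}
By Markov's inequality, a given $W$ satisfies (\ref{necessary}) with probability at most
\begin{equation}
e^{\delta N}\prod_{i\in W}\E e^{-\lambda_i/\tau_\delta}.
\end{equation}
The sum of this bound over all $W$ with $|W|\le\delta_1N$ is at most $\exp[\delta_1N+NF(\tau_{\delta_1})]\le e^{2\delta_1N}$. Its sum over all $W$ of a given size $s=\delta N>\delta_1N$ is at most
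\begin{equation}
\frac{[eNF(\tau_\delta)]^s}{s!}\le\left[\frac{e^2F(\tau_\delta)}{\delta}\right]^s\le1 .
\end{equation}
Each $W$ corresponds to at most $2^{|U|}$ states $\sigma'$. So (\ref{planted}) holds with
\begin{equation}
B=2^{|U|}\big(e^{2\delta_1N}+N\big)\le2Ne^{0.03N\rho^2}.
\end{equation}
Multiplying by the number of clusters and using $N\rho^2\ge\ln^3N$ completes the proof.

\section{Calculation of the Activity near a Mixture}
\label{appC}

We prove Theorem~\ref{activity}. We first construct a reference state that has few small local fields. We then show that it attracts all nearby trajectories into a small neighborhood of itself.

\subsection{Scales and typical events}

Put
\begin{equation}
\eta=\frac{\epsilon\Delta^2}{200},\qquad\Gamma=e^{\eta/k^2},\qquad R=\Gamma^4e^{-\Delta^2/(2k^2)},\qquad
n_0=\max\{1,NR^2\Gamma^6\},\qquad \bar n=\frac{\sqrt{Nn_0}}{\Gamma^3}.
\end{equation}
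For small $k$, the number $\Gamma$ exceeds any fixed power of $1/k$, while $\Gamma\le N^{1/200}$ by (\ref{H}). We have
\begin{equation}
Ne^{-1/k^2}\le n_0\le N\Gamma^{-10},\qquad \max\{NR,\ n_0/\Gamma,\ N^{0.48}\}\le\bar n\le N\Gamma^{-8}.
\end{equation}
Define the levels $n_l=n_0\Gamma^l$, $0\le l\le T$, where $T$ is the largest integer with $n_T\le N\Gamma^{-3}$. Then $T\le1/\eta$ and $n_T\ge N\Gamma^{-4}$. Put $\tau_l=\Gamma\sqrt{n_l/N}$, so that $2\tau_l\le\eta$. We will use the following alternative several times:
\begin{equation}
k^{-2}\ge\tfrac12\ln N\qquad\text{or}\qquad n_0/\Gamma\ge\sqrt N .
\label{alt}
\end{equation}

Condition on $\Xi$. Let $P$ be the projection orthogonal to $\sigma^*$, and let $y=A\sigma^*$. The law of $A$ is invariant under orthogonal conjugation. Hence $y$ is Gaussian with covariance $P$ and is independent of $PAP$. With an auxiliary independent standard Gaussian $z_0$, the vector
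\begin{equation}
z=y+z_0\,\sigma^*/\sqrt N
\end{equation}
is standard Gaussian and independent of $(\Xi,PAP)$. Put $\tilde J=S+kPAP$. Let $E$ be the set of sites at which $|(S\sigma^*)_i-\zeta_i\cdot v|>\eta$ or $|z_i|>\Gamma$.

With probability $1-O(N^{-2})$ the following hold. In them, $w$ ranges over $\{0,\pm2\}^N$.
\begin{itemize}
\item[(G1)] Let $M$ be $J$ or $\tilde J$, let $0<n'\le n\le N/2$, and let $w$ have at most $n$ nonzero entries. If $\tau^2n'\ge C_1n^2\ln(eN/n)/N$, where $C_1$ is an absolute constant, then fewer than $n'$ sites have $|(Mw)_i|\ge\tau$.
\item[(G2)] $|E|<n_0/(16\Gamma)$.
\item[(G3)] At most $\bar n$ sites have $|z_i|\ge(\Delta-2\eta)/k$, and at most $N\Gamma^{-6}$ sites have $|z_i|\ge\Delta/(3k)$.
\item[(G4)] $|z_0|\le\Gamma\sqrt{n_0}$, and $|y\cdot w|\le C\bar n/k$ whenever $w$ has at most $2\bar n$ nonzero entries.
\item[(G5)] Each value in $\{\pm1\}^q$ is taken by $\zeta_i$ at no fewer than $2^{-q-1}N$ sites.
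\end{itemize}

For (G1), a bilinear form of $A$ or $PAP$ in two unit vectors is Gaussian with variance at most $1/N$. The net argument for (P2), together with (P2) itself, therefore gives
\begin{equation}
\|M_{W'\times W}\|^2\le C\,\frac nN\ln\frac{eN}n\qquad\text{whenever }|W|,|W'|\le2n .
\end{equation}
If $n<1$, then $w=0$ and there is nothing to prove. Otherwise take $W$ to be the support of $w$ and $W'$ to be $\lceil n'\rceil$ offending sites. Since $|w|^2\le4n$, we get a contradiction for large $C_1$.

For (G2), Hoeffding's inequality shows that the $q$ mixed patterns contribute $\zeta_i\cdot v+o(1)$ to $(S\sigma^*)_i$, uniformly in $i$. Let $c_i$ be the contribution of the other patterns, and let $j=\lceil n_0/(32\Gamma)\rceil$. For a set $B$ of $j$ sites and signs $s_i$,
\begin{equation}
N\sum_{i\in B}s_ic_i=\sum_{\nu\notin\{\mu_1,\dots,\mu_q\}}(Z_\nu-\E Z_\nu),\qquad Z_\nu=\Big(\sum_{i\in B}s_i\xi_i^\nu\Big)(\sigma^*\cdot\xi^\nu).
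\end{equation}
Given $\sigma^*$, the $Z_\nu$ are independent, with subexponential norm at most $C\sqrt{jN}$. Both $1/\alpha$ and $\sqrt{N/j}$ exceed $k^{-4}$. By (\ref{bernstein}), the event $\sum_Bs_ic_i\ge\eta j/2$ thus has probability at most $2\exp(-c\eta^2j/k^4)$. There are at most $e^{2j/k^2}$ choices of $B$ and the signs, and $j/k^4\ge c\ln^2N$ by (\ref{alt}). So fewer than $j$ sites have $|c_i|\ge\eta/2$, with the required probability. The same union bound, with Gaussian tails, shows that fewer than $j$ sites have $|z_i|>\Gamma$. This proves (G2).

Properties (G3) and (G5) are binomial tail bounds. In (G3) the two means are at most $2\bar n/\Gamma$ and $N\Gamma^{-7}$. The first part of (G4) follows from (\ref{alt}). The second is a union bound over at most $\exp(C\bar n/k^2)$ Gaussian variables of variance at most $8\bar n$.

By (G1), for $M=J$ or $\tilde J$,
\begin{equation}
w\text{ has at most $n_l$ nonzero entries}\quad\Longrightarrow\quad\#\{i:|(Mw)_i|\ge\tau_l\}<\frac{n_l}{8\Gamma}.
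\label{spread}
\end{equation}

\subsection{The reference state}

Consider the auxiliary dynamics
\begin{equation}
x^0=\sigma^*,\qquad x^{t+1}=\sgn h(x^t),\qquad h(x)=S\sigma^*+kz+\tilde J(x-\sigma^*).
\end{equation}
Call a site \emph{regular at time $t$} if it is not in $E$ and $|(\tilde J(x^t-\sigma^*))_i|<\eta$. We claim that for all $t$,
\begin{equation}
d(x^t,\sigma^*)\le2\bar n,\qquad\#\{\text{sites not regular at time }t\}<\frac{n_0}{8\Gamma}.
\label{regular}
\end{equation}
The first bound implies the second, by (G2) and by (G1) with $n=2\bar n$, $n'=n_0/(16\Gamma)$ and $\tau=\eta$. A regular site with $|z_i|<(\Delta-2\eta)/k$ has $x_i^{t+1}=\sigma_i^*$. So by (G3), the second bound at time $t$ implies the first at time $t+1$. The claim follows by induction.

The auxiliary field is close to the true one. For $w=x^t-\sigma^*$, antisymmetry gives
\begin{equation}
Jx^t-h(x^t)=k\left[\frac{\sigma^*\cdot w}{N}\,y-\frac{y\cdot w}{N}\,\sigma^*-\frac{z_0}{\sqrt N}\,\sigma^*\right].
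\end{equation}
Outside $E$ we have $|y_i|\le2\Gamma$. Since $\bar n/N=\Gamma^{-3}\sqrt{n_0/N}$, (G4) and (\ref{regular}) yield
\begin{equation}
|(Jx^t)_i-h_i(x^t)|\le\tau_0\qquad\text{for }i\notin E.
\label{close}
\end{equation}

We next show that few fields are small. Let $K_{t,l}$ be the number of sites that are regular at time $t$ and have $|h_i(x^t)|\le2\tau_l$. Condition on $\Xi$ and $PAP$, and fix a set $B$ of $j$ sites. Prescribe the values of $x_i^s$ for $i\in B$ and $1\le s\le t$; there are $2^{tj}$ prescriptions. For each of them, the evolution of the other sites up to time $t$ is a function of $(z_i)_{i\notin B}$ alone. So is $h_i(x^t)-kz_i$ for $i\in B$.

For a site $i\in B$ to be counted in $K_{t,l}$, the variable $z_i$ must then lie in a specified interval of length $4\tau_l/k$, at distance at least $(\Delta-3\eta)/k$ from the origin. The Gaussian density there is at most $R/\Gamma$. Summing over prescriptions and sets $B$ gives
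\begin{equation}
\Prob(K_{t,l}\ge j)\le\left[\frac{eN}{j}\;2^t\;\frac{4\tau_lR}{k\Gamma}\right]^j .
\end{equation}
For $j=\lceil n_l/(8\Gamma)\rceil$ and $t\le T+1$, the bracket is at most $\beta:=\Gamma^2R\sqrt{N/n_0}\le1/\Gamma$. Hence
\begin{equation}
K_{t,l}<\frac{n_l}{8\Gamma}\qquad\text{for all }t\le T+1,\ l\le T,
\label{few}
\end{equation}
except on an event of probability at most
\begin{equation}
(T+2)^2\,\beta^{\lceil n_0/(8\Gamma)\rceil}.
\label{failure}
\end{equation}

This expression gives the bounds on $\pi_N$. It tends to zero by (\ref{alt}). If $k^2\ln N\ge\Delta^2$, then $n_0/\Gamma\ge\Gamma^{13}$. By (\ref{alt}), $n_0/\Gamma$ is then at least a positive power of $N$, and (\ref{failure}) is $O(N^{-2})$. Finally, (\ref{pi}) is trivial unless $Ne^{-(\Delta^2-\epsilon)/k^2}<1$. In that case $n_0=1$, and (\ref{failure}) equals $(T+2)^2\Gamma^6\sqrt N e^{-\Delta^2/(2k^2)}$, which proves (\ref{pi}).

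From now on assume (G1)--(G5) and (\ref{few}). If $x_i^{t+1}\ne x_i^t$ with $t\ge1$, then $|h_i(x^t)|\le|(\tilde J(x^t-x^{t-1}))_i|$. For $1\le t\le T+1$, Eqs.~(\ref{spread}), (\ref{regular}) and (\ref{few}) therefore give
\begin{equation}
d(x^t,x^{t-1})\le n_l\quad\Longrightarrow\quad d(x^{t+1},x^t)<\frac{3n_l}{8\Gamma}.
\end{equation}
Initially $d(x^1,x^0)\le2\bar n\le n_T$. After $T+1$ applications, the reference state $\hat\sigma=x^{T+1}$ satisfies $d(x^{T+2},\hat\sigma)<3n_0/(8\Gamma)$.

Consider a site that is regular at time $T+1$, has $x_i^{T+2}=\hat\sigma_i$, and is not counted in $K_{T+1,l}$. By (\ref{close}) it has $\hat\sigma_i(J\hat\sigma)_i>2\tau_l-\tau_0\ge\tau_l$. Thus
\begin{equation}
\#\{i:\hat\sigma_i(J\hat\sigma)_i\le\tau_l\}<\frac{5n_l}{8\Gamma}\qquad(0\le l\le T).
\label{profile}
\end{equation}

\subsection{The true dynamics}

A site with $\sigma_i^*(J\sigma^*)_i\le\Delta/2$ either lies in $E$ or has $|z_i|\ge\Delta/(3k)$. By (G2) and (G3) there are at most $N\Gamma^{-5}$ such sites. Apply (G1) with $n=\delta N$, $n'=\delta^{3/2}N$ and $\tau=\Delta/2$. Its hypothesis holds for all $\delta\le\delta_0$, where $\delta_0\le1/16$ depends only on $\Delta$. We obtain
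\begin{equation}
d(\sigma,\sigma^*)\le\delta N\quad\Longrightarrow\quad d(f(\sigma),\sigma^*)\le(\Gamma^{-5}+\delta^{3/2})N\le\max\{2\Gamma^{-5},\delta^{5/4}\}\,N .
\label{trap}
\end{equation}
So the ball of radius $\delta_0N$ is invariant. After $O(\ln\ln\Gamma)=O(\ln(1/k))$ steps, every trajectory in it is within $2N\Gamma^{-5}\le k^2N$ of $\sigma^*$, and it stays there. It is then within $2N\Gamma^{-5}+2\bar n\le n_T$ of $\hat\sigma$.

By (\ref{spread}) and (\ref{profile}),
\begin{equation}
d(\sigma,\hat\sigma)\le n_l\quad\Longrightarrow\quad d(f(\sigma),\hat\sigma)<n_l/\Gamma\qquad(0\le l\le T).
\end{equation}
After $T+1$ further steps the distance to $\hat\sigma$ is less than $n_0/\Gamma$, and it remains so forever. If $n_0=1$, the trajectory has reached $\hat\sigma$, which is then a fixed point. This case includes the case $Ne^{-(\Delta^2-\epsilon)/k^2}<1$. If $n_0>1$, the activity is less than
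\begin{equation}
2n_0/\Gamma=2N\Gamma^{13}e^{-\Delta^2/k^2}\le Ne^{-(\Delta^2-\epsilon)/k^2}.
\end{equation}
This proves the upper bound in (\ref{twosided}).

For the lower bound, (G5) provides at least $2^{-q-1}N$ sites with $|\zeta_i\cdot v|=\Delta$. Discard those in $E$, and those with $|(S(\sigma^t-\sigma^*))_i|>\eta$. For $t\ge t_0$ the latter number at most $128N\Gamma^{-5}/\eta^2$, since $\|S\|\le4$. More than $kN/30$ sites remain, and each has
\begin{equation}
\sigma_i^t(S\sigma^t)_i\le\Delta+2\eta\le\Delta+\epsilon/8 .
\end{equation}
Proposition~\ref{master}(b) now gives the lower bound in (\ref{twosided}), and the proof is complete.

\begin{thebibliography}{99}
\bibitem{hopfield} J. J. Hopfield, Proc. Natl. Acad. Sci. USA \textbf{79}, 2554 (1982).
\bibitem{ags} D. J. Amit, H. Gutfreund and H. Sompolinsky, Phys. Rev. A \textbf{32}, 1007 (1985).
\bibitem{gardner} E. Gardner, J. Phys. A \textbf{19}, L1047 (1986).
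\bibitem{parisi} G. Parisi, \textit{Asymmetric neural networks and the process of learning}, J. Phys. A \textbf{19}, L675 (1986).
\bibitem{hgs} J. A. Hertz, G. Grinstein and S. A. Solla, in \textit{Neural Networks for Computing}, AIP Conf. Proc. \textbf{151}, 212 (1986).
\bibitem{cs} A. Crisanti and H. Sompolinsky, Phys. Rev. A \textbf{36}, 4922 (1987).
\bibitem{dgz} B. Derrida, E. Gardner and A. Zippelius, Europhys. Lett. \textbf{4}, 167 (1987).
\bibitem{treves} A. Treves and D. J. Amit, J. Phys. A \textbf{21}, 3155 (1988).
\bibitem{gry} H. Gutfreund, J. D. Reger and A. P. Young, J. Phys. A \textbf{21}, 2775 (1988).
\bibitem{scd} M. P. Singh, Z. Chengxiang and C. Dasgupta, Phys. Rev. E \textbf{52}, 5261 (1995).
\bibitem{cds} Z. Chengxiang, C. Dasgupta and M. P. Singh, Neural Comput. \textbf{12}, 865 (2000).
\bibitem{singh} M. P. Singh, \textit{Synchronous dynamics of a Hopfield model with random asymmetric interactions}, arXiv:cond-mat/0307132 (2003).
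\bibitem{sd} M. P. Singh and C. Dasgupta, \textit{Mean-field Monte Carlo approach to the dynamics of a one pattern model of associative memory}, arXiv:cond-mat/0303061 (2003).
\bibitem{mceliece} R. J. McEliece, E. C. Posner, E. R. Rodemich and S. S. Venkatesh, IEEE Trans. Inf. Theory \textbf{33}, 461 (1987).
\bibitem{newman} C. M. Newman, Neural Networks \textbf{1}, 223 (1988).
\bibitem{kp} J. Koml\'os and R. Paturi, Neural Networks \textbf{1}, 239 (1988).
\bibitem{gayrard} V. Gayrard, \textit{Mixed memories in Hopfield networks}, arXiv:2504.04879 (2025).
\bibitem{te} F. Tanaka and S. F. Edwards, J. Phys. F \textbf{10}, 2769 (1980).
\bibitem{mpv} M. M\'ezard, G. Parisi and M. A. Virasoro, \textit{Spin Glass Theory and Beyond} (World Scientific, Singapore, 1987).
\bibitem{vershynin} R. Vershynin, \textit{High-Dimensional Probability} (Cambridge University Press, 2018), Theorems 2.8.1 and 4.6.1.
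\end{thebibliography}

\end{document}
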